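# Inference of reversible directed graph languages from positive data in polynomial time

Claude

*Autonomous unpublished manuscript*

**Highlights**

- Reversibility is defined for languages of directed graphs, with or without cycles.
- The class is infinite and properly contains the $k$-TSS graph languages.
- It is identified from positive data with update time polynomial for bounded outgoing degree, uniformly in $k$.
- On any regular target, the algorithm converges to the least reversible superset.

## Abstract

Gallego, López and Calera-Rubio studied the inference from positive data of the acyclic graph languages that are $k$-testable in the strict sense ($k$-TSS). Over a fixed typed alphabet these form a finite class of local properties. We introduce reversible graph languages, an infinite class that contains every $k$-TSS language, admits cycles and expresses non-local properties. We identify this class from positive data with update time $N^{\operatorname{polylog} w}$, where $N$ is the size of the data and $w$ bounds the outgoing degree. The bound does not depend on $k$ or on the incoming degrees. Two further classes, one of which contains all bideterministic regular languages of ordered acyclic graphs, are identified with cubic update time and no degree bound. For $k$-TSS languages, a special case of the algorithm also makes at most one wrong conjecture per allowed neighborhood.

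*Keywords:* Graph languages, graph automata, grammatical inference, reversible languages, positive data

## 1. Introduction

A learner that only receives members of a language never sees evidence that its hypothesis is too large. For this reason the regular languages cannot be identified from positive data [10], and grammatical inference has looked for subclasses that can. Two are classical. The $k$-TSS languages are learned by collecting the short factors of the examples [9, 12]. The $k$-reversible languages, a much larger class, are learned by merging states [3].

Reversibility has been carried over to trees by Sakakibara [17] and by López, Sempere and García [15]. Fernau [7] obtained a general family of learnable tree classes by attaching a distinguishing value to each state. Both for strings and for trees, state merging also approximates those regular targets that lie outside the class [7, 13].

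For graphs, automata that place states on the edges of an acyclic graph have a well-developed theory [4, 5], but learning results are scarcer. Eyraud, Janodet and Oates [6] identify substitutable grammars of plane graphs. Shoudai et al. [18] learn clause systems of bounded degree and interface rank, using membership queries in addition to examples.

The closest work is that of Gallego, López and Calera-Rubio [8], which extends [14]. Its main theorem states that the $k$-TSS languages of directed acyclic graphs are identifiable from positive data in polynomial time, with update time $O(n|\widehat\Sigma|w^k)$ on an example with $n$ nodes over the extended alphabet $\widehat\Sigma$. The extension of the automata and of the algorithm to graphs with cycles is left open there. The construction also needs a repair, because the automata of [8] cannot accept every $k$-TSS language (Example 1).

We first define reversible automata on arbitrary directed graphs and prove that their languages are identifiable from positive data with polynomial update time (Theorems 1 and 2). For each $k$, our main class contains all $k$-TSS graph languages and infinitely many languages that are not $j$-TSS for any $j$. We know of no earlier result on learning reversible automata from positive data alone, even for acyclic graphs, beyond the case of trees.

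Second, for the $k$-TSS languages themselves we retain the full efficiency criterion of [8], which also bounds the number of wrong conjectures. We allow cycles, and the polynomials no longer depend on $k$ (Theorem 3). Third, we prove three limits. No learner for the reversible class has a bounded number of wrong conjectures. For consistent and conservative learners, removing the degree bound is equivalent to deciding graph isomorphism in polynomial time. Neither of our two restrictions on the edges that carry states can be dropped.

State merging and characteristic samples come from Angluin [3], and our colors play the role of Fernau's distinguishing values [7]. Edge swapping is taken from Blum and Drewes [4], rules over multisets from [5], and the isomorphism test from Neuen [16]. The difficulty particular to graphs is that a node has several parents, which may receive different information and may share descendants. Hence a subgraph cannot simply be replaced inside a context. We determine edges that can be swapped without changing any neighborhood, and use them to build contexts that branch upwards as well as downwards.

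Section 2 fixes the notation. Section 3 deals with neighborhoods and swaps, and Section 4 with the automata. The algorithm is proved correct in Section 5 and analyzed in Section 6. Section 7 contains the negative results, and Section 8 concludes.

## 2. Notation and Definitions

A *graph* $g=(V,E,\mu)$ is finite, nonempty, directed and without loops, and $\mu$ labels its nodes. Its size is $|V|+|E|$. An edge $(u,v)$ has *tail* $u$ and *head* $v$. A *cycle* is always directed. A *circuit* is a cycle of the underlying undirected multigraph, so two opposite edges form a circuit. Connectivity ignores directions. Isomorphic graphs are identified.

The *extended label* of a node consists of its label, its incoming degree and its outgoing degree. A *typed alphabet* is a finite set of extended labels. We write $d(u,v)$ for the number of edges of a shortest directed path from $u$ to $v$.

Let $k\ge2$. The *$k$-ball* of $v$ is the subgraph induced by $\{u:d(v,u)\le k-1\}$, rooted at $v$. The *$k$-unfolding* of $v$ is the unordered tree of the directed walks from $v$ with at most $k-1$ edges. In both, nodes carry the extended labels that they have in the whole graph, a walk being labeled as its last node.

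Let $g_1,g_2$ be disjoint graphs with edges $e_1=(u_1,v_1)$ and $e_2=(u_2,v_2)$ respectively. The *swap* of $e_1$ and $e_2$ is the graph obtained from $g_1\cup g_2$ by replacing these edges with $(u_1,v_2)$ and $(u_2,v_1)$.

### Multisets

The sum of two multisets is written $M\oplus M'$, and $M\oplus q$ is $M$ with one more copy of $q$. Maps are applied to multisets element by element.

### Identification

A *text* of a language $L$ is an infinite sequence whose set of terms is $L$. A learner outputs a hypothesis after each term. It *identifies* a class if, on each text of each language of the class, its hypothesis is eventually constant and correct [10].

A learner is *consistent* if its hypothesis accepts all the examples read. It is *conservative* if it keeps its hypothesis whenever that hypothesis accepts the new example. It makes a *wrong conjecture* when its hypothesis rejects the new example.

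We use the following necessary condition [1]. If a class is identifiable, each member $L$ has a finite subset $G$ such that no member $L'$ satisfies $G\subseteq L'\subsetneq L$.

## 3. $k$-testable graph languages and views

Languages are subsets of a *domain*. Unless otherwise stated, this is either the set of all graphs or the set of all acyclic graphs, and the results hold for both choices.

**Definition 1.** A language is *$k$-TSS* if, for some finite set $T$, it consists of the graphs of the domain whose $k$-balls all belong to $T$.

On acyclic graphs this is the class of [8]. That paper prescribes three finite sets:

- the $(k-1)$-balls allowed at nodes without incoming edges;
- the $k$-balls allowed at nodes that reach a pair of nodes at finite distance at least $k-1$;
- the $(k-1)$-balls allowed at the nodes that reach no such pair, where the $(k-1)$-ball equals the $k$-ball.

The $k$-ball of a node determines which tests apply and their outcomes. Indeed, it either contains a node at distance $k-1$ from the root or contains everything that the root reaches. So the three sets define a set $T$. Conversely, given $T$, take its truncations as the first set and $T$ as the other two.

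Our automata will see some local information at each node and pass states along some of the edges. The next definition collects the properties that this information must have.

**Definition 2.** A *view* selects a set of *free* edges in each graph of the domain, and gives a *color* to each node and each free edge, subject to three conditions.

- **(V1)** The choice is invariant under isomorphism and is made in each connected component separately.
- **(V2)** No cycle consists of free edges.
- **(V3)** The swap of two free edges of equal color, taken from disjoint graphs of the domain, is in the domain. The two new edges are free and have that color. All other edges keep their status, and all other colors are unchanged.

We work with three views.

- In the *ball view* $\mathsf B_k$, the color of a node is its $k$-ball. An edge is free if it lies on no cycle and on no circuit contained in a $k$-ball. Its color is the ordered pair of the colors of its ends.
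- In the *unfolding view* $\mathsf U_k$, the color of a node is its $k$-unfolding. An edge is free if it lies on no cycle. Its color is again the pair of the colors of its ends.
- The *ordered view* $\mathsf O$ has the domain of [4]: acyclic multigraphs in which the incoming edges and the outgoing edges of each node are ordered. All edges are free. A node is colored by its label, and an edge by its positions at its tail and at its head. In a swap, the new edges take the vacated positions.

We write $\mathsf B_k^\circ$ and $\mathsf U_k^\circ$ for the views with the same node colors as $\mathsf B_k$ and $\mathsf U_k$ and no free edges.

**Lemma 1.** *$\mathsf B_k$, $\mathsf U_k$ and $\mathsf O$ are views.*

*Proof.* Only (V3) needs an argument. Let $g=g_1\cup g_2$, and let $g'$ be the swap of the free edges $e_i=(u_i,v_i)$, which have equal color. As $e_i$ is on no cycle, $v_i$ does not reach $u_i$. Hence the subgraph reachable from $v_i$ is the same in $g$ and $g'$, and a directed walk of $g'$ traverses new edges at most once. So $g$ and $g'$ have the same cycles. They also have the same extended labels. This proves that $g'$ is in the domain and settles $\mathsf O$.

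For $\mathsf U_k$, we show by induction on $j\le k$ that every node has the same $j$-unfolding in $g$ and $g'$. For $j=1$ this is the extended label. In the inductive step, the successors of a node change only by exchanging $v_1$ and $v_2$, which have the same $(j-1)$-unfolding.

For $\mathsf B_k$, by symmetry consider a node $x$ of $g_1$. Let $X$ be the set of nodes at distance at most $k-1$ from $x$ in $g_1-e_1$. With distances taken in $g$, put
$$Y_i=\{y:\ d(x,u_1)+1+d(v_i,y)\le k-1\}\qquad(i=1,2).$$
The ball of $x$ has node set $X\cup Y_1$ in $g$ and $X\cup Y_2$ in $g'$. The set $X$ induces a connected subgraph of $g_1-e_1$. Since $e_1$ is free, $X$ cannot contain both $u_1$ and $v_1$. So $X$ induces the same subgraph in $g$ and $g'$. If $d(x,u_1)\ge k-1$, both $Y_i$ are empty and the ball is unchanged.

Otherwise $u_1\in X$ and $v_i\in Y_i$. The set $Y_1$ also induces a connected subgraph of $g_1-e_1$. As $e_1$ lies on no circuit of the ball, $X$ and $Y_1$ are disjoint and $e_1$ is the only edge between them. In $g'$, the only edge between $X$ and $Y_2$ is $(u_1,v_2)$, because $u_2\notin Y_2$. An isomorphism between the $k$-balls of $v_1$ and $v_2$ maps $Y_1$ onto $Y_2$. Together with the identity on $X$, it gives an isomorphism between the two balls of $x$. Thus node colors are preserved.

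Finally, every circuit in either ball of $x$ lies inside $X$, $Y_1$ or $Y_2$. In the first case it belongs to both balls of $x$. In the other cases it belongs to the ball of $v_1$ or of $v_2$, which is the same subgraph in $g$ and $g'$. So the circuits contained in balls are the same in both graphs. The old edges therefore keep their status and the new ones are free. Edge colors follow from node colors. □

## 4. Graph automata model

An automaton of [8] works on acyclic graphs. It computes the state of each node from its extended label and the multiset of the states of its successors. It accepts when all nodes without incoming edges get final states. We call it a *node automaton*. The covering argument of Angluin [2] shows a limitation of this model.

**Example 1.** Let $g$ have edges $(x,y),(y,z),(x,z)$. Let $g'$ be obtained from two copies of $g$ by swapping the copies of $(x,z)$. A node automaton gives both copies of a node the state that the node has in $g$. So if it accepts $g$, it accepts $g'$. But the $k$-ball of $x$ contains a circuit, whereas the $k$-balls of its copies in $g'$ are trees. Thus, for every $k\ge2$, no node automaton accepts the least $k$-TSS language containing $g$, contrary to the claim in the proof of [8, Theorem 1].

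Fix a view. Let $\mathrm{in}(v)$ and $\mathrm{out}(v)$ be the sets of *free* edges entering and leaving $v$, and let $\kappa$ denote colors. The *type* of $v$ is $(\kappa(\mathrm{in}(v)),\kappa(v),\kappa(\mathrm{out}(v)))$, where the first and last components are multisets.

**Definition 3.** An *automaton* $A=(Q,R)$ has a finite set $Q$ of states, each with an edge color, and a finite set $R$ of rules. A rule is a triple $(P,c,M)$, where $P,M$ are multisets of states and $c$ is a node color. Its type is $(\kappa(P),c,\kappa(M))$.

A *run* on $g$ is a color-preserving map $\rho$ from the free edges of $g$ to $Q$ such that
$$(\rho(\mathrm{in}(v)),\ \kappa(v),\ \rho(\mathrm{out}(v)))\in R\quad\text{for every node }v.$$
The language $L(A)$ consists of the graphs of the domain that have a run. Such languages are called *regular*.

**Definition 4.** An automaton, and its language, are *reversible* if the following holds for any two rules $(P,c,M)$ and $(P',c,M')$ of the same type, not necessarily distinct.

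- **(R1)** If $M=M'$, then any $p\in P$ and $p'\in P'$ of the same color are equal.
- **(R2)** If $P=P'$, $M=K\oplus q$ and $M'=K\oplus q'$, then $q=q'$.

Condition (R1) is bottom-up determinism. By (V2), the nodes can be ordered so that the head of each free edge precedes its tail, and along this order (R1) leaves at most one choice for each state. Hence a reversible automaton has at most one run on a graph, even if the graph has cycles. Condition (R2) only asks that an outgoing state be recoverable from *all* the other states around the node.

An automaton is *trim* if each state and each rule occurs in some run. Deleting the others does not change the language. A *morphism* $A\to A'$ is a color-preserving map on states that sends rules to rules. It sends runs to runs, so it implies $L(A)\subseteq L(A')$.

**Lemma 2.** *The $k$-TSS languages are exactly the $\mathsf B_k^\circ$-reversible languages, and all of them are $\mathsf B_k$-reversible. Likewise, every $\mathsf U_k^\circ$-reversible language is $\mathsf U_k$-reversible.*

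*Proof.* Without free edges, a trim automaton is just a finite set $T$ of allowed node colors, and it is reversible. This gives the first statement.

Let $L$ be the language defined by $T$, and pass to the view with free edges. Only finitely many types occur in $L$, since the color of a node fixes its degrees and edge colors lie in $T\times T$. Take one state for each edge color, and these types as rules. The automaton accepts $L$, and any graph that it accepts has its node colors in $T$. States of equal color are equal, so (R1) and (R2) hold. □

The inclusions are proper.

**Example 2.** Consider the graphs whose components consist of a node labeled $z$ and three nonempty paths attached to it. A path of $i$ nodes labeled $a$ and a path of $j$ nodes labeled $b$ lead into $z$. A third path, the *stem*, leaves $z$ and has labels in $\{c,d\}$. Let $Y^{(m)}$ be the language where, in each component, $i$ is congruent modulo $m$ to the number of $c$'s, and $j$ to the number of $d$'s.

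All edges are free in $\mathsf B_k$ and $\mathsf U_k$. Give each edge a state made of its color and a value modulo $m$, as follows.

- An edge entering a stem node carries the numbers of $c$'s and $d$'s from that node downwards.
- The edge from the $a$-path into $z$ carries the total number of $c$'s. The edge from the $b$-path carries the total number of $d$'s.
- Going upwards through a node labeled $a$ or $b$ subtracts one.

The congruences hold exactly when the top edges carry the value $1$. Take the rules that arise in this way from $Y^{(m)}$. Their types force all edges of an accepted graph to be free and its components to have the required shape, so the automaton accepts $Y^{(m)}$. The outgoing value determines the incoming ones. It is in turn determined by them jointly, or is $1$ if there are none. So the automaton is reversible.

For $m\ge2$ the language is not $\ell$-TSS for any $\ell$, since adding a node to a long $a$-path leaves the set of $\ell$-balls unchanged.

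Nor can these languages be learned by unfolding the graphs and applying the bottom-up method of [7]. The unfolded graphs are strings, read from the leaf. The prefixes $d,d^2,\dots,d^m$ share the continuation $za^m$, but no two have the same set of continuations. A distinguishing function would have to separate all of them, so no single function serves for all $m$.

We now relate the model to the earlier ones. An automaton of [4] has rules $(\alpha,\sigma,\beta)$, where $\sigma$ is a label and $\alpha,\beta$ are the sequences of incoming and outgoing states. It is *bideterministic* if $(\sigma,\beta,|\alpha|)$ determines $\alpha$ and $(\sigma,\alpha,|\beta|)$ determines $\beta$. In [4] only connected graphs are counted as members of a language.

**Lemma 3.**

*(a) The language of an automaton of [4] is the set of connected members of an $\mathsf O$-regular language, which is reversible if the automaton is bideterministic.*

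*(b) The language of a node automaton is $\mathsf U_k$-regular. If it is $k$-TSS, it is $\mathsf U_k^\circ$-reversible.*

*Proof.* (a) Pair each state with each edge color, up to the largest degree in the rules. Translate each rule once for every choice of positions at the far ends of its edges. Since colors record positions, the multisets encode the sequences. The two kinds of determinism give (R1) and (R2).

(b) For regularity, let each edge carry its color and the state of its head. The rules check the transition at each node, and check finality at nodes without incoming edges.

Now let the language $L$ be $k$-TSS with set of balls $T$. Given an acyclic graph $g$, form a graph $\tilde g$ on $V\times\{0,1\}^E$ as follows. The node $(v,x)$ has the label of $v$. For each $e=(u,v)\in E$ and each $x$, there is an edge from $(u,x)$ to $(v,x')$, where $x'$ is $x$ with bit $e$ flipped. This graph is acyclic, and $(v,x)$ has the same unfoldings and the same state as $v$. So $g\in L$ if and only if $\tilde g\in L$.

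A circuit of $\tilde g$ projects to a closed undirected walk of $g$ without immediate reversals that uses each edge an even number of times. The edges of this walk contain a circuit of $g$. So the length of a shortest circuit at least doubles. After enough repetitions no circuit is shorter than $2k$, and then $k$-balls and $k$-unfoldings coincide. Hence $g\in L$ if and only if all its $k$-unfoldings belong to $T$. □

## 5. Reversible inference algorithm

Algorithm 5.1 works for any view. It adds each rejected example to the automaton and then identifies only those states that Definition 4 forces to be equal.

**Algorithm 5.1** Inference of reversible graph languages from positive data.

```
INPUT:  A sequence of graphs
OUTPUT: A reversible automaton H after each graph
Method:
 1  H := the automaton with no states and no rules
 2  for each graph g of the sequence do
 3     Compute the free edges and the colors of g
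 4     if H rejects g then
 5        Add each free edge of g to H as a new state, with its color
 6        Add the rule (in(v), κ(v), out(v)) for each node v of g
 7        while (R1) or (R2) requires two distinct states to be equal do
 8           Identify these two states in all the rules
 9        end while
10     end if
11     output H
12  end for
EndMethod
```

**Example 3.** Use $\mathsf B_2$ and a single label. The first example is a path with edges $e_1,\dots,e_4$, numbered from the leaf. No states are identified. The second is a path with edges $f_1,\dots,f_6$. Starting at the leaves, (R1) identifies $f_i$ with $e_i$ for $i=1,2,3$. Starting at the other end, (R2) identifies $f_6$ with $e_4$, and then $f_5$ with $e_3$. The states $e_3$ and $f_4$ can now alternate. The result accepts the graphs whose components are paths with an odd number of nodes, at least five.

**Lemma 4.** *After each example, $H$ is trim and reversible and accepts all the examples read. It has a morphism to every reversible automaton that accepts them.*

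*Proof.* The states identified in line 8 have equal color. For (R2), this holds because the two rules have the same type. Each identification lowers the number of states, so the loop ends, and then $H$ is reversible. Lines 5 and 6 create a run on $g$ that uses everything added, and identifications send runs to runs. This gives acceptance and trimness.

Let $A'$ be reversible and accept the examples. By induction, the previous hypothesis has a morphism $\varphi$ to $A'$. If $g$ is added, extend $\varphi$ to the new states by the run of $A'$ on $g$. Suppose that two rules cause the identification of $q$ and $q'$. Their images are rules of $A'$ that satisfy the premise of the same condition. Hence $\varphi(q)=\varphi(q')$, and $\varphi$ remains a morphism after the identification. □

It remains to show that finitely many examples suffice. A *pattern* of an automaton $A$ is a finite tree with arbitrarily directed edges, whose nodes are labeled by rules and whose edges are labeled by states. At a node labeled $(P,c,M)$, the states of the entering edges must form a submultiset of $P$, and those of the leaving edges a submultiset of $M$.

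An *occurrence* of a pattern in a graph is an injective map on nodes and edges that preserves tails and heads. It must send each node to a node with the type of its rule, and each edge to a free edge with the color of its state.

**Lemma 5.** *Every pattern of a trim automaton $A$ occurs in a connected graph of $L(A)$.*

*Proof.* By induction on the number of edges, we find a graph, an occurrence, and a run that agrees with all the labels of the pattern. For a single node they exist because $A$ is trim.

Otherwise delete an edge $(x,y)$, labeled $q$. Apply the hypothesis to the two remaining patterns, using disjoint graphs. Let $u_1$ and $v_2$ be the images of $x$ and $y$. By the submultiset condition, $u_1$ has a free outgoing edge with state $q$ outside the occurrence. Likewise, $v_2$ has a free incoming edge with state $q$ outside the occurrence.

Swap these two edges and give both new edges the state $q$. By (V3), the result is a run on a graph of the domain. Mapping $(x,y)$ to $(u_1,v_2)$ completes the occurrence and the induction.

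Finally, by (V1), we may keep only the component that contains the occurrence. □

The next lemma is the main step. The automaton $A$ in it need not be reversible, or even deterministic.

**Lemma 6.** *Let $A=(Q,R)$ be trim. There is a set $G_A\subseteq L(A)$ of at most $|Q|+|R|$ connected graphs such that $A$ has a morphism to every reversible automaton that accepts $G_A$.*

*Proof.* For a state $q$, consider all edges $e$ that have state $q$ in some run on some graph. For each, measure the longest path of free edges that starts with $e$. The least of these lengths is the *height* of $q$. Choose an edge and a run that attain it, and let $r^\downarrow(q)=(P,c,M)$ be the rule used at the head of the edge. Then $q\in P$ and, by (V2), all states of $M$ have smaller height.

Define the *depth* of $q$ in the same way with paths that end with $e$. At the tail of a minimizing edge we find a rule $r^\uparrow(q)=(P,c,K\oplus q)$ in which all states of $P$ have smaller depth.

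We define patterns $D_q$ and $C_q$, each with a distinguished node called its *apex*. The first are defined by recursion on height and the second by recursion on depth. Multiplicities are respected, and all copies are disjoint.

- The apex of $D_q$ is labeled $r^\downarrow(q)=(P,c,M)$. For each $p\in M$, an edge labeled $p$ leads from it to the apex of a copy of $D_p$.
- The apex of $C_q$ is labeled $r^\uparrow(q)=(P,c,K\oplus q)$. For each $p\in K$, an edge labeled $p$ leads from it to the apex of a copy of $D_p$. For each $p\in P$, an edge labeled $p$ leads to it from the apex of a copy of $C_p$.

The apex of $D_q$ has room for an entering edge labeled $q$, and that of $C_q$ for a leaving one. So these are indeed patterns, and so are the following *tests*.

- For each state $q$, take $C_q$ and $D_q$, and add an edge labeled $q$ from the first apex to the second.
- For each rule $(P,c,M)$, take a central node with that label. For each $p\in P$, add an edge labeled $p$ to it from the apex of a copy of $C_p$. For each $p\in M$, add an edge labeled $p$ from it to the apex of a copy of $D_p$.

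Let $G_A$ contain one graph given by Lemma 5 for each test. Let $A'$ be reversible and accept $G_A$, and let $\rho$ denote its runs on these graphs.

Call a free edge of these graphs *$q$-lower* if it has the color of $q$ and enters the apex of an occurrence of $D_q$. Call it *$q$-upper* if it leaves the apex of an occurrence of $C_q$ and does not belong to that occurrence. By the type of the apex, each occurrence of $C_q$ has exactly one such edge.

*The map $\rho$ is constant on the $q$-lower edges.* We use induction on height. Take two such edges. Their heads have the same type. All free edges leaving these heads belong to the two occurrences of $D_q$, so they correspond in pairs. Each pair consists of $p$-lower edges for some $p$ of smaller height. Hence the two heads have the same multiset of outgoing states under $\rho$, and (R1) gives the claim.

*The map $\rho$ is constant on the $q$-upper edges.* We use induction on depth. Take two such edges. Their tails have the same type. The free edges entering these tails correspond in pairs, and each pair consists of $p$-upper edges for some $p$ of smaller depth. So the incoming multisets agree. The other free edges leaving the tails correspond in pairs of $p$-lower edges, whose states agree by the first claim. Now (R2) gives the claim.

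The test for $q$ contains an edge that is both $q$-lower and $q$-upper. So the two constants are one state $\varphi(q)$, which has the color of $q$. In the test for $(P,c,M)$, the rule that $\rho$ uses at the central node is $(\varphi(P),c,\varphi(M))$. Thus $\varphi$ is a morphism. □

**Theorem 1.** *Fix a view, and let $L=L(A)$ be regular, with $A=(Q,R)$ trim. On any sequence of graphs of $L$ that contains all its connected members, and in particular on any text, Algorithm 5.1 converges to an automaton for the least reversible language containing $L$. It has converged once it has read the set $G_A$, of at most $|Q|+|R|$ graphs. If $A$ is reversible, the final hypothesis is $A$ up to the names of the states.*

*Proof.* Suppose that $G_A$ has been read. By Lemma 4, $H$ is reversible and accepts $G_A$. By Lemma 6, $L\subseteq L(H)$, so $H$ never changes again. Any reversible language containing $L$ contains the examples, and hence contains $L(H)$ by Lemma 4.

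If $A$ is reversible, these lemmas give morphisms $A\to H$ and $H\to A$. Each composite sends a run to a run on the same graph. Runs are unique and both automata are trim, so each composite fixes every state. The morphisms are therefore inverse to each other. □

The theorem bounds the number of graphs in $G_A$, not their size. No polynomial bound on the size is possible, even for $2$-TSS languages. With one label per level, $\ell$ balls define a language whose smallest member is a binary tree with $2^\ell-1$ nodes.

## 6. Efficiency of the algorithm

The criterion used in [8], taken from Yokomori [19], has two parts. The update time must be polynomial in the size of the target and the total size $N$ of the examples read. The number of wrong conjectures must be polynomial in the size of the target.

We charge unit cost for operations on labels and integers. Let $w\ge2$ bound the outgoing degrees in the examples; the algorithm does not need to know it. Let $\tau(b,w)\ge b^2$ bound the time needed to test the isomorphism of two balls with at most $b$ nodes.

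We need a theorem of Neuen. *Color refinement* repeatedly splits the node classes of a graph according to the multisets of classes of their neighbors, taken together with the colors of the connecting arcs. A graph with colored nodes and arcs is *$t$-CR-bounded* if all classes become singletons when one alternates color refinement with splitting every class of size at most $t$ into singletons. There is an absolute constant $\gamma\ge1$ such that isomorphism of $t$-CR-bounded graphs with $b$ nodes can be decided in time $b^{O((\log t)^\gamma)}$ [16].

**Lemma 7.** *One can take $\tau(b,w)=b^{O((\log w)^\gamma)}$, whatever $k$ and the incoming degrees are.*

*Proof.* Color the nodes by their extended labels, give the root a color of its own, and record edge directions as arc colors. If a node is alone in its class, then after refinement its at most $w$ successors form a union of classes. These classes are then split into singletons. Every node of a ball is reachable from the root, so the ball is $w$-CR-bounded. □

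Faster isomorphism tests have been announced recently, for instance in [11]. We do not use them, but any improvement of $\tau$ carries over to the bounds below.

**Lemma 8.** *An update takes time $O(N^3)$ in the views $\mathsf U_k$, $\mathsf U_k^\circ$ and $\mathsf O$, and time $O(N^3+N^2\tau(N,w))$ in $\mathsf B_k$.*

*Proof.* We keep the added examples and represent each node color of $H$ by one of their nodes. The edges on cycles are found from the strongly connected components. The colors of $\mathsf O$ are immediate.

Unfoldings are compared without building them. Partition all stored and new nodes by extended label. Then refine $k-1$ times by the multiset of the classes of the successors. The final classes are those of equal $k$-unfoldings. We may stop as soon as a round changes nothing, so there are at most $N$ rounds, each of cost $O(N^2)$.

In $\mathsf B_k$, extracting a ball and finding its bridges, that is, its edges on no circuit, costs $O(N)$ per node. Assigning the colors takes at most $N^2$ isomorphism tests.

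Each rule of $H$ comes from a node of an example, so the rules have total length $O(N)$. Running $H$ on $g$ costs $O(N^2)$. With the multisets sorted by color and state, two rules can be checked against (R1) and (R2) in time linear in their lengths. Thus an iteration of lines 7 and 8 costs $O(N^2)$, and there are at most $N$ iterations. □

Theorem 1 and Lemmas 7 and 8 give the main result.

**Theorem 2.** *For every $k\ge2$, the $\mathsf B_k$-reversible languages of directed graphs, which properly include the $k$-TSS languages, are identified from text by a consistent and conservative algorithm with update time $N^{O((\log w)^\gamma)}$. The $\mathsf U_k$-reversible and the $\mathsf O$-reversible languages are identified in the same way with update time $O(N^3)$. All implied constants are absolute.*

By Lemma 3, the cubic bound covers all bideterministic languages of [4]. Moreover, on the language of any automaton of [4] or [8], the algorithm converges to the best reversible approximation from above.

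Without free edges, both parts of Yokomori's criterion hold.

**Theorem 3.** *In the view $\mathsf B_k^\circ$, Algorithm 5.1 identifies the $k$-TSS languages of directed graphs, with or without cycles. On a target defined by $s$ balls it makes at most $s$ wrong conjectures. It processes an example with $n$ nodes in time*
$$O(ns)\cdot\min(n,w^k)^{O((\log w)^\gamma)}.$$
*In the view $\mathsf U_k^\circ$, it identifies every $k$-TSS language accepted by a node automaton, with at most $s$ wrong conjectures and update time $O(N^3)$ for all degrees.*

*Proof.* Identification follows from Theorem 1 and Lemmas 2 and 3. The hypothesis is a list of node colors. These belong to the set $T$ that defines the target; for unfoldings this was shown in the proof of Lemma 3(b). Each wrong conjecture lengthens the list, so there are at most $s$.

A ball has at most $b=\min(n,w^k)$ nodes. Each of the $n$ balls is extracted in time $O(b^2)$ and compared with at most $s$ stored balls, skipping those of a different size. Lemma 7 gives the first time bound, and Lemma 8 the second. □

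## 7. Limits of the results

Theorem 2 does not bound the number of wrong conjectures. This is unavoidable.

**Proposition 1.** *Any learner that identifies the $\mathsf B_k$-reversible or the $\mathsf U_k$-reversible languages makes arbitrarily many wrong conjectures on texts of one fixed language.*

*Proof.* For any $j$, Example 2 gives a chain $Y^{(2^j)}\subsetneq\dots\subsetneq Y^{(2)}\subsetneq Y^{(1)}$. Present a text of the first language until the hypothesis is correct. Then present a graph of the second that is outside the first, continue with a text of the second, and so on. The result is a text of $Y^{(1)}$ with at least $j$ wrong conjectures. □

The next result explains the role of the outgoing degree. It shows in particular that the bound $O(n|\widehat\Sigma|w^k)$ of [8], attained for $k=2$ by a consistent and conservative learner, would give a polynomial graph isomorphism test.

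**Proposition 2.** *Fix $k\ge2$, and consider either the $k$-TSS or the $\mathsf B_k$-reversible languages, with no degree bound. The class has a consistent and conservative learner with hypotheses in the class and polynomial update time if and only if graph isomorphism is decidable in polynomial time.*

*Proof.* A polynomial isomorphism test also handles rooted labeled directed graphs, by the standard encodings. It therefore makes Algorithm 5.1 polynomial.

Conversely, for an undirected graph $X$, let $g_X$ have one node for each vertex, one node for each edge, and a root, labeled according to these three kinds. Each edge node points to its two ends, and the root points to all other nodes. The ball of the root is all of $g_X$.

Let $L$ be the least language of the class containing $g_X$, which exists by Lemma 4. By Lemma 2, all balls of members of $L$ occur in $g_X$. So $g_{X'}\in L$ if and only if $X'\cong X$.

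After reading $g_X$, the learner must output $L$. Its hypothesis contains $L$ by consistency, and a larger hypothesis would never be abandoned on a text of $L$. On then reading $g_{X'}$, it changes its hypothesis exactly when $X'\not\cong X$. Both examples belong to a $k$-TSS language with a description of polynomial size, so the two updates take polynomial time. □

In $\mathsf B_k$, an edge carries no state if it lies on a circuit inside a ball or on a cycle. Definitions 3 and 4 still make sense if either restriction is removed, but learning becomes impossible.

**Proposition 3.** *Let $k\ge2$ and color nodes and edges as in $\mathsf B_k$. The reversible languages are not identifiable from text in either of these cases:*

*(a) the domain consists of the acyclic graphs, and all edges are free;*

*(b) the domain consists of all graphs, and an edge is free whenever it lies on no circuit contained in a $k$-ball.*

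*Proof.* In each case we give a reversible language $L$ such that every finite subset of $L$ lies in a reversible proper sublanguage. This violates the condition of Section 2.

(a) For $n\ge1$, let $h_n$ have nodes $a_0,\dots,a_n$ labeled $a$ and $c_0,\dots,c_n$ labeled $c$. Its edges are $(a_j,c_j)$ for $j\le n$, and $(a_j,a_{j+1})$, $(a_j,c_{j+1})$, $(c_{j+1},c_j)$ for $j<n$. Let $L$ consist of the acyclic graphs whose $2$-balls all occur among the $h_n$. Since $k$-balls determine $2$-balls and degrees are bounded, $L$ is $k$-TSS. The construction of Lemma 2 shows that it is reversible.

We claim that every connected $g\in L$ is some $h_n$. Start at a node $a_0$ without incoming edges, and follow the successors labeled $a$ up to a node $a_n$ of outgoing degree one. For $j<n$, the ball of $a_j$ gives two successors $x_j,y_j$ labeled $c$, with edges $(y_j,x_j)$ and $(a_{j+1},y_j)$ and no edge $(a_{j+1},x_j)$.

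If $j+1<n$, then $y_j$ is $x_{j+1}$ or $y_{j+1}$. The second option would give $x_j=x_{j+1}$, because nodes labeled $c$ have at most one successor. That would produce the forbidden edge, so $y_j=x_{j+1}$. The nodes $x_0,\dots,x_{n-1},y_{n-1}$ are distinct by acyclicity, and with the $a_j$ they form a copy of $h_n$.

The balls of $a_0$ and $a_n$ force $a_0,a_n,x_0,y_{n-1}$ to have the same degrees as in $h_n$. The other nodes of the copy already have the largest degrees allowed for their labels. So no further edge touches the copy, and $g=h_n$.

Now give each edge of $h_1,\dots,h_m$ the state made of its color and the name, $a_j$ or $c_j$, of its head. Let $A_m$ have the resulting rules. The label of a node and the names of its successors determine its name, which gives (R1). The incoming states also determine the name, which is $a_0$ if there are none. The name and the type determine the multiset of outgoing names and the multiset of outgoing colors, which gives (R2).

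The automaton $A_m$ accepts only members of $L$, and it accepts all disjoint unions of copies of $h_1,\dots,h_m$. In a run on $h_{m+1}$, the edges entering $c_j$ would have the name $c_j$, by induction on $j$. No state has the name $c_{m+1}$, so $h_{m+1}$ is rejected.

(b) Let $L$ consist of the disjoint unions of cycles of length greater than $k$, over one label. It is defined by a single ball $c$, and all its edges are free and of one color. So a one-state reversible automaton accepts it.

For $m>k$, take the states $(\ell,i)$ with $k<\ell\le m$ and $i\in\mathbb Z/\ell\mathbb Z$, and the rules $(\{(\ell,i+1)\},c,\{(\ell,i)\})$. This reversible automaton accepts a sublanguage of $L$ containing all members whose cycles have length at most $m$. It rejects every cycle of prime length greater than $m$. □

## 8. Conclusions and Future work

The passage from $k$-TSS to reversible languages, known for strings and trees, can be made for arbitrary directed graphs. One algorithm identifies the resulting classes, recovers the target automaton, and converges to the best reversible approximation of any regular target. Its special case without states gives the main theorem of [8] for graphs with cycles and uniformly in $k$, for each fixed bound on the outgoing degree.

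Two questions remain. The patterns of Lemma 6 may be exponentially large, and it would be useful to know which subclasses have characteristic samples polynomial in the size of the smallest graphs that use each rule. Also, Proposition 3 rules out passing arbitrary reversible states through short circuits, but a stronger form of reversibility on those edges might still be learnable. This would matter for ladder-like data such as the RNA hairpins considered in [8].
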